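# The price of latent factors in mean–variance optimization: the Le Cam distance for Gaussian models with many factors and large sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information is lost when the factors of a Gaussian factor model are not observed. The model has $n$ independent observations on $p$ assets, $K\le p/16$ pervasive factors with bounded loadings, and a well-conditioned error covariance that is block diagonal over known sectors of at most $\gamma$ assets. Suppose that $n$ exceeds a large multiple of $\log p$, that $K^2=O(n)$, and that the sectors have comparable sizes. We compare observing the returns alone with observing also the factors, up to an affine transformation. The Le Cam distance between these experiments has the exact order
$$\min\Big\{1,\ K\sqrt{\gamma\min(\gamma,n)/p}\Big\}.$$
For $\gamma\le n$, they are therefore asymptotically equivalent if and only if $K\gamma=o(\sqrt p)$. An explicit randomization attains the upper bound. The lower bound already arises in estimating the Markowitz allocation.

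*AMS subject classification:* 62H25, 62B15, 62H12

*Keywords:* Factor model; Le Cam distance; Optimal portfolio allocation; Mean–variance optimization

## 1. Introduction

The mean–variance (MV) portfolio of Markowitz [20] depends on the mean and the inverse covariance matrix of the returns. With many assets, substituting sample moments gives a poor allocation and overstates its return [6]. A factor structure is the usual remedy. Fan, Fan and Lv [10] and Fan, Liao and Mincheva [12] analyzed it with observed factors. Chen, Huang and Pan [9] and Fan, Liao and Mincheva [13] removed that requirement, at the cost of a term $p^{-1/2}$ in their rates.

Behind this work is the question of whether an investor loses anything by not seeing the factors. The available answers concern particular statistics. Estimated loadings and factor-augmented regressions have their oracle limit laws when $\sqrt n/p\to0$, under further regularity conditions [4,5]; see also [7]. Li, Cheng, Fan and Wang [17] obtained oracle rates for covariance estimation when many auxiliary series are available. Such results do not cover the joint law of a high dimensional output, such as a portfolio. Nor do they show when a loss is unavoidable.

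Le Cam's distance [15] compares two experiments in all decision problems with bounded loss. We find its order for Gaussian returns with pervasive factors and known sectors. The sector structure is the one imposed in the empirical study of [9], and it includes the strict factor model. Both the number of factors $K$ and the sector size $\gamma$ may diverge, and a sector may have more assets than there are observations. Under the assumptions of Section 2.3, the distance is governed by the single quantity
$$\varrho=K\sqrt{\gamma\min(\gamma,n)/p}.\tag{1.1}$$
When $\varrho\to0$, every portfolio rule, test and confidence set that uses the observed factor space can be reproduced from the returns. No condition such as $\sqrt n/p\to0$ is needed. When $\varrho\to\infty$ and the sectors have comparable sizes, there is a portfolio problem that is solved with probability tending to one with the factors, and with probability tending to zero without them.

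Our construction uses several earlier ideas. Converting two halves of a sample in turn is the device of Nussbaum [21]. Following a plug-in simulation by independent randomization of the coordinates is an idea of Axelrod et al. [3], whose problem of manufacturing extra observations is related to [19]. We randomize by the rotations familiar from rotation tests [14]. Our pilot estimator combines three-block identification [2], instrumental variables [18] and projected factor proxies [11]. The additional difficulties here are that the coordinates are dependent, and that the two halves must end up sharing one factor space.

Section 2 describes the model, the randomization and the theorems. Section 3 applies them to sector designs. All proofs are in the Appendix.

## 2. Models and estimation method

Let the returns have mean $\mu$ and covariance $\Sigma$. For a risk level $\sigma_0$, the optimal return and allocation solve
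$$R=\max_w w^\top\mu\quad\text{subject to}\quad w^\top\mathbf 1_p\le1,\quad w^\top\Sigma w\le\sigma_0^2.\tag{2.1}$$
Put $\mathcal A=\mu^\top\Sigma^{-1}\mu$ and $\mathcal B=\mathbf 1_p^\top\Sigma^{-1}\mu$. If $\mu\ne0$ and $\sigma_0\mathcal B\le\sqrt{\mathcal A}$, the Cauchy–Schwarz inequality shows that the solution is
$$w=\sigma_0\,\Sigma^{-1}\mu/\sqrt{\mathcal A}.\tag{2.2}$$

### 2.1. The factor model

The returns are
$$y_t=\mu+Lf_t+u_t,\qquad f_t\sim N(0,I_K),\quad u_t\sim N(0,\Psi),\quad t=1,\dots,n.\tag{2.3}$$
In the notation of [9], $L=\mathbf B^\top\Sigma_f^{1/2}$ and $\Psi=\Sigma_u$. With $\Omega=\Psi^{-1}$, the Woodbury formula gives
$$\Sigma=LL^\top+\Psi,\qquad \Sigma^{-1}=\Omega-\Phi\Phi^\top,\qquad \Phi=\Omega L(I+L^\top\Omega L)^{-1/2}.\tag{2.4}$$
The assets are partitioned into sectors. We write $B_g$ for the rows of a matrix $B$ in sector $g$, and $\Psi_g$ for a diagonal block of $\Psi$.

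The *latent experiment* observes $y_1,\dots,y_n$. The *observed-factor experiment* also observes the subspace of $\mathbb R^n$ spanned by $\mathbf 1_n$ and the rows of $(f_1,\dots,f_n)$. In other words, it sees the factors up to an unknown invertible affine map. This is all that the fitted values and residuals of a regression on the factors depend on. Some such convention is necessary. If $K=1$, $L=\mathbf 1_p$, $\Psi=I$ and $\mu=a\mathbf 1_p$, then seeing the exactly centred $f_t$ improves the rate for $a$ from $n^{-1/2}$ to $(np)^{-1/2}$.

Let $\mathbb P_\vartheta$ and $\mathbb Q_\vartheta$ be the laws in the two experiments, where $\vartheta=(\mu,L,\Psi)\in\Theta$. The first experiment is a function of the second, so their Le Cam distance is
$$\Delta=\inf_{\mathsf K}\sup_{\vartheta\in\Theta}\mathrm{TV}(\mathsf K\mathbb P_\vartheta,\mathbb Q_\vartheta).$$
The infimum is over Markov kernels, and $\mathrm{TV}$ is the largest difference between the probabilities of an event.

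**Example 1** (*Strict factor model*). If $\Psi$ is diagonal, then $\gamma=1$ and $\varrho=K/\sqrt p$.

**Example 2** (*Large sectors*). If $\gamma\ge n$, a block $\Psi_g$ of size $\gamma$ cannot be estimated consistently in spectral norm. Still, $\varrho=K\sqrt{n\gamma/p}$ may tend to zero.

### 2.2. The factor analysis-based randomization

An orthogonal transformation in time splits the data into the sample mean and an independent matrix $Y=LF+U$ with $N=n-1$ centred i.i.d. columns. We leave the sample mean unchanged.

To *separate $Y$ along $F$*, choose $Q$ uniformly among the orthogonal $N\times N$ matrices whose first $K$ columns span the rows of $F$. Write $YQ=(S,V)$, where $S$ has $K$ columns. Then
$$S=LT+Z,\tag{2.5}$$
where $T,Z,V,Q$ are independent, $Q$ is Haar distributed, and the columns of $Z$ and $V$ are i.i.d. $N(0,\Psi)$. The density of $T$ is proportional to $h_{N,K}$, where
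$$h_{N,m}(T)=\det(TT^\top)^{(N-m)/2}e^{-\|T\|_F^2/2},\qquad T\in\mathbb R^{K\times m}.$$
This is the right-invariant law under which $TT^\top$ is standard Wishart with $N$ degrees of freedom.

Denote the law of $(S,V)$ by $\mathbb O_N$. A fresh Haar matrix $Q$ turns a draw from $\mathbb O_N$ back into $Y$ and the row space of $F$. It therefore suffices to simulate $\mathbb O_N$.

We use two operations. A *sector rotation* replaces each $V_g$ by $V_gO_g$, with independent Haar matrices $O_g$. The map $\mathrm{clip}$ symmetrizes a matrix and truncates its eigenvalues to $[1/M,M]$, where $M$ is the constant of Section 2.3. If a step below is undefined, its output is arbitrary.

**Step 1** (*Pilot*). Split the available columns into two nearly equal parts. Let $W$ contain the $K$ leading left singular vectors of the first part, and call the second part $Y$, with $m$ columns. Assign the sectors independently and uniformly to three groups $I_1,I_2,I_3$. Put
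$$X_j=p^{-1/2}\sum_{g\in I_j}W_g^\top Y_g,\qquad G_{jk}=m^{-1}X_jX_k^\top.$$
Define
$$\hat\Lambda_g=m^{-1}Y_gX_k^\top G_{1k}^{-1},\quad\text{where }k\in\{2,3\}\text{ is the largest index with }g\notin I_k,$$
$$\hat\Psi_g=\mathrm{clip}\big\{m^{-1}Y_g(I-m^{-1}X_k^\top G_{jk}^{-1}X_j)Y_g^\top\big\},\quad\text{where }j<k,\ g\notin I_j\cup I_k.$$
Let $\hat\Sigma_x$ be the symmetric part of $G_{12}G_{32}^{-1}G_{31}$. With $\hat\Omega=\hat\Psi^{-1}$, set
$$\hat\Phi=\hat\Omega\hat\Lambda(\hat\Sigma_x^{-1}+\hat\Lambda^\top\hat\Omega\hat\Lambda)^{-1/2}.$$

**Step 2** (*Conversion*). Given a pilot and an independent sample $Y$, form $\tilde F=\hat\Phi^\top Y+\Xi$ with $\Xi$ standard Gaussian. Separate $Y$ along $\tilde F$, and apply a sector rotation to $V$.

**Step 3** (*The two halves*). Split the $N$ columns into halves of sizes $N_1,N_2$. Convert the second half with a pilot from the first, obtaining $(S_2,V_2)$. Multiply $(S_2,V_2)$ on the right by a Haar matrix and compute a new pilot from the product. Use it to convert the first half into $(S_1,V_1)$.

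**Step 4** (*Merging*). Choose $O$ uniformly among the orthogonal matrices for which $(S,V_0)=(S_1,S_2)O$ satisfies $S^\top V_0=0$ and $\sigma_K(S)>\sigma_1(V_0)$. Here $S$ and $V_0$ have $K$ columns each, and $\sigma_j$ is the $j$th largest singular value. Let $\check\Psi$ consist of the clipped diagonal blocks of the uncentred sample covariance of $(V_1,V_2)$. With $\xi$ standard Gaussian, put
$$\check\Pi=I-S(S^\top\check\Psi^{-1}S)^{-1}S^\top\check\Psi^{-1},\qquad V_3=\check\Pi V_0+(I-\check\Pi)\check\Psi^{1/2}\xi.$$
Apply a sector rotation to $V_3$, and return $S$ and $V=(V_1,V_2,V_3)$.

### 2.3. Asymptotic theory

Fix $M\ge8$. The constants $c,C,c_0,C_0$ depend only on $M$, with $c_0$ small and $C_0$ large.

**Assumption A.** The number $K\ge1$ is known, $16K\le p$, $K^2\le Mn$ and $n\ge C_0\log p$.

**Assumption B.** The matrix $\Psi$ is block diagonal over known sectors of at most $\gamma$ assets, and its eigenvalues lie in $[1/M,M]$.

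**Assumption C.** The eigenvalues of $L^\top L/p$ lie in $[1/M,M]$, and each row of $L$ has squared norm at most $MK$.

**Assumption D.** The vectors $f_t,u_t$, $t\le n$, are mutually independent and Gaussian, as in (2.3).

The set $\Theta$ consists of all $(\mu,L,\Psi)$ satisfying Assumptions B and C for the given sectors. We call the sectors *balanced* if at least half of the assets lie in sectors with at least $\gamma/M$ members. Write
$$\omega=K\gamma/p,\qquad x=\min(\gamma/n,1),\qquad\text{so that}\quad\varrho^2=nK\omega x.$$

**Lemma 2.1.** *Suppose that Assumptions A–D hold, $\varrho\le c_0$, and Step 1 is applied to one half of the sample. There is an event $\mathcal G$ of probability at least $1-C\varrho$ on which*
$$\|\hat\Phi\|\le C,\qquad\max_g\|\hat\Phi_g\|_F^2\le C\omega,\qquad\sigma_K(\hat\Phi^\top L)\ge c\sqrt p.\tag{2.6}$$
*Moreover, $E[\min_O\|\hat\Phi-\Phi O\|_F^2;\mathcal G]\le CKx$, where $O$ ranges over orthogonal matrices.*

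**Theorem 2.1.** *Under Assumptions A–D, the output of Steps 1–4 is within $C\varrho$ of $\mathbb O_{n-1}$ in total variation, uniformly over $\Theta$. Hence $\Delta\le C\varrho$.*

The next theorem shows that no other randomization improves this order.

**Theorem 2.2.** *Under Assumptions A–D with balanced sectors,*
$$c\min(1,\varrho)\le\Delta\le C\min(1,\varrho).$$
*Along any sequence of such models, $\Delta\to0$ if and only if $\varrho\to0$. If $\varrho\to\infty$, then $\Delta\to1$.*

**Remark 2.1.** For spectral norm consistency, [9] assumes $n/p^2\to0$ and, in its sparse example, $\gamma(p^{-1/2}+\sqrt{\log p/n})\to0$. For fixed $K$, $\gamma\le n$ and balanced sectors, Theorem 2.2 identifies the first term $\gamma/\sqrt p$ as the order of the information loss, up to its saturation at one. The other two conditions are not needed for equivalence. On the other hand, [9] allows an unknown sparsity pattern and assumes only finite moments. Our theorems cover neither of these features, and they do not determine the best constants.

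Both bounds have a direct meaning for problem (2.1).

**Theorem 2.3.** *Let Assumptions A–D hold.*

(i) *For every allocation and return estimate $(\hat w,\hat R)$ in the observed-factor experiment, there is a randomized rule based on the returns alone whose law is within $C\varrho$ in total variation, for every $\vartheta\in\Theta$. The same bound holds for the joint law of the realized mean $\hat w^\top\mu$, the realized risk $\hat w^\top\Sigma\hat w$ and the error $\hat R-R$.*

(ii) *Let the sectors be balanced and $0<\sigma_0\le1$. There are a prior on $\Theta$, a radius $b$ and an observed-factor rule $\hat w_0$ such that*
$$P(\|\hat w_0-w\|\le b)-\sup_{\hat w}P(\|\hat w-w\|\le b)\ge c\min(1,\varrho).$$
*The supremum is over all rules based on the returns alone, and $w$ solves (2.1). If $\varrho\to\infty$, the two terms can be made to tend to one and zero, respectively.*

**Remark 2.2.** The blocks $V_gV_g^\top$ produced by the randomization are jointly within $C\varrho$ of independent Wishart matrices with scale $\Psi_g$ and $n-1-K$ degrees of freedom. Any exact test or confidence set based on these matrices thus keeps its level up to $C\varrho$, however many sectors it involves.

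## 3. Case study

Suppose that Assumptions A–D hold with $G$ sectors of comparable size. Then $\varrho^2\asymp K^2\min(p/G^2,n/G)$. The factor space can be treated as observed in all decision problems exactly when
$$G\big/\min(K\sqrt p,\ K^2n)\to\infty.$$
In the strict factor model, this condition reads $K=o(\sqrt p)$.

The S&P 500 analysis in [9] uses ten sectors with unrestricted covariances inside each. If $G$ stays fixed while $p$ grows, Theorem 2.2 gives $\Delta\to1$, even with one factor. A large number of assets is therefore not enough, and the sector classification must also become finer. This is a worst-case statement over $\Theta$, and it does not concern the performance of a particular rule on those data.

## Appendix

We write $\|\cdot\|$ for the spectral norm, $P$ for the orthogonal projection onto the columns of $L$, $P^\perp=I-P$ and $L^+=(L^\top L)^{-1}L^\top$. We use Pinsker's inequality and the following standard facts. Let $\xi$ be a standard Gaussian $a\times b$ matrix.

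* (G1) If $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [23, Corollary 5.35].
* (G2) If $A$ is symmetric and $\|A\|\le1$, then $\|\xi^\top A\xi-(\operatorname{tr}A)I\|\le C(\sqrt{a(b+t)}+b+t)$ with probability at least $1-2e^{-t}$. This is Bernstein's inequality on a net, as in [23, Theorem 5.39].
* (G3) If $\Gamma,\Gamma'\succeq cI$, then $\mathrm{KL}(N(0,\Gamma)\,\|\,N(0,\Gamma'))\le C\|\Gamma-\Gamma'\|_F^2$.

Clipping at most doubles the spectral distance to $\Psi_g$, and it bounds that distance by $M$.

Call a matrix $B$ with $p$ rows *spread* if $\|B\|\le C$ and $\max_g\|B_g\|_F^2\le C\omega$. This property is preserved by sums, by right multiplication by bounded matrices, and by left multiplication by bounded block diagonal matrices. Both $L/\sqrt p$ and $\Phi$ are spread.

Call a symmetric matrix *$\epsilon$-small* if it is a sum of boundedly many products $B\tilde B^\top$ of spread matrices, in each of which one factor has Frobenius norm at most $C\epsilon$.

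**Lemma A.1.** *Let $V$ have $N$ i.i.d. $N(0,\Gamma)$ columns, where $\Gamma\succeq cI$ and $A=\Gamma-\Psi$ is $\epsilon$-small. After a sector rotation, its law is within $C\epsilon\sqrt{N\omega}$ of $N(0,\Psi)^{\otimes N}$. This holds for any $\omega>0$ and any partition over which $\Psi$ is block diagonal.*

**Proof.** We first show that a Haar matrix $O$ of order $N$ satisfies
$$E\exp\operatorname{tr}(BO)\le\exp\{3\|B\|_F^2/(2N)\}.\tag{A.1}$$
In the polar decomposition $\xi=O|\xi|$ of a square Gaussian matrix, the two factors are independent and $E|\xi|=aI$. Since $E\operatorname{tr}|\xi|^2=N^2$ and $E\operatorname{tr}|\xi|^4=N^2(2N+1)$, Hölder's inequality gives $a^2\ge N/3$. Now (A.1) follows from Jensen's inequality and $O=E[\xi\mid O]/a$.

Multiplying by $\Psi^{-1/2}$, we may assume $\Psi=I$. Order the sectors. Given the preceding rows $V_{<g}$, we have $V_g=\mathsf M+\mathsf C^{1/2}\xi$, where
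$$\mathsf M=A_{g,<g}\Gamma_{<g}^{-1}V_{<g},\qquad\mathsf C=I+A_{gg}-A_{g,<g}\Gamma_{<g}^{-1}A_{<g,g}\succeq cI.$$
Consequently
$$\|\mathsf C-I\|_F\le\|A_{gg}\|_F+C\|A_g\|_F^2,\qquad E\|\mathsf M\|_F^4\le CN^2\|A_g\|_F^4.$$

Let $\pi_g$ be the conditional law of $V_gO_g$. By (A.1),
$$\mathrm{KL}(\pi_g\,\|\,N(0,\mathsf C)^{\otimes N})\le\log(1+\chi^2)=\log E_O\exp\operatorname{tr}(\mathsf M^\top\mathsf C^{-1}\mathsf MO)\le C\|\mathsf M\|_F^4/N.$$
Changing the reference law to $N(0,I)^{\otimes N}$ adds exactly
$$\tfrac N2\{\operatorname{tr}(\mathsf C-I)-\log\det\mathsf C\}+\tfrac12\operatorname{tr}\{(I-\mathsf C^{-1})\mathsf M\mathsf M^\top\}\le CN\|\mathsf C-I\|_F^2+\|\mathsf M\|_F^4/N.$$
By the chain rule and convexity, the total divergence is at most
$$CN\sum_g\big(\|A_{gg}\|_F^2+\|A_g\|_F^4\big).$$
Smallness gives $\sum_g\|A_{gg}\|_F^2\le C\omega\epsilon^2$, $\max_g\|A_g\|_F^2\le C\omega$ and $\|A\|_F\le C\epsilon$. The divergence is therefore at most $CN\omega\epsilon^2$. □

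**Lemma A.2.** *Let $m\in\{K,2K\}$ and $N\ge4K+2$. Let $T$ have density proportional to $h_{N,m}$, and let $Z$ be independent of $T$ with i.i.d. centred Gaussian columns of covariance $\preceq CI$. Then*
$$\mathrm{TV}(LT+Z,\ LT+P^\perp Z)\le CK/\sqrt p.$$

**Proof.** The location score of $T$ is $\{(N-m)(TT^\top)^{-1}-I\}T$. Invariance under left and right rotations makes the Fisher information a multiple $\iota$ of the identity. From $E(TT^\top)^{-1}=I/(N-K-1)$ we get
$$\iota=\frac1m\Big\{\frac{(N-m)^2}{N-K-1}-N+2m\Big\}\le3.$$
Integrating the score along a segment gives $\mathrm{TV}(T+a,T)\le\|a\|_F$. Condition on $Z$, take $a=L^+Z$, and use $E\|L^+Z\|_F^2\le CK^2/p$. □

Until the end of the proof of Theorem 2.1, we assume $\varrho\le c_0$, since that theorem is otherwise trivial. Then $p$ and $n$ are large, $K/n$ is small, and $K/\sqrt p$, $K\omega$, $pe^{-cn}$ and $e^{-cp}$ are all at most $C\varrho$.

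**Proof of Lemma 2.1.** Write the first part of the pilot sample as $Y'=LF'+U'$. By (G1), outside probability $Ce^{-cn}$,
$$c\sqrt{np}\le\sigma_K(Y')=\sigma_K(W^\top Y')\le C\sqrt n\,\sigma_K(W^\top L)+C(\sqrt n+\sqrt p).$$
Hence $\sigma_K(W^\top L)\ge c\sqrt p$.

Over the random assignment, $H_j=p^{-1/2}\sum_{g\in I_j}W_g^\top L_g$ has mean $W^\top L/(3\sqrt p)$. Its total variance is at most
$$p^{-1}\sum_g\|W_g\|_F^2\|L_g\|_F^2\le MK\omega.$$
By Chebyshev's inequality, outside probability $C\varrho$ all singular values of $H_1,H_2,H_3$ lie in $[c,C]$. We condition on $W$ and the assignment, on this event.

In the second part of the sample, $X_j=H_j(F+\Xi_j)$. The matrices $F,\Xi_1,\Xi_2,\Xi_3$ are independent, and the columns of $\Xi_j$ have covariance $\preceq(C/p)I$. For $j\ne k$, (G2) gives
$$E\|G_{jk}-H_jH_k^\top\|^2\le CK/n.$$
Outside probability $Ce^{-cn}$, these errors are below any prescribed constant and $\|X_j\|\le C\sqrt n$. We work on this event. Then $\|G_{jk}^{-1}\|\le C$, the eigenvalues of $\hat\Sigma_x$ lie in $[c,C]$, and, with $\Sigma_x=H_1H_1^\top$,
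$$E\|\hat\Sigma_x^{-1}-\Sigma_x^{-1}\|_F^2\le CK^2/n.\tag{A.2}$$
Here and below, expectations are restricted to the good events.

Put $\Lambda=LH_1^{-1}$ and $U^{(j)}=U-L\Xi_j$. The columns of $U^{(j)}$ have bounded covariance. For $k\ne j$, its rows outside $I_k$ are independent of $X_k$. Since $Y=\Lambda X_1+U^{(1)}$,
$$\hat\Lambda_g-\Lambda_g=m^{-1}U_g^{(1)}X_k^\top G_{1k}^{-1}.$$
Apply (G1) to $U^{(1)}X_k^\top$, conditionally on $X_k$, on each of the two sets of rows and on each sector. Outside probability $C(e^{-cp}+pe^{-cn})$, we obtain
$$\|\hat\Lambda-\Lambda\|\le C\sqrt{p/n},\qquad\max_g\|\hat\Lambda_g-\Lambda_g\|\le C\sqrt\gamma.\tag{A.3}$$
This completes the definition of $\mathcal G$.

Next, $\mathsf P=m^{-1}X_k^\top G_{jk}^{-1}X_j$ satisfies $X_j\mathsf P=X_j$ and $\mathsf PX_k^\top=X_k^\top$. Before clipping, $\hat\Psi_g$ therefore equals
$$m^{-1}U_g^{(j)}U_g^{(k)\top}-m^{-2}(U_g^{(j)}X_k^\top)G_{jk}^{-1}(X_jU_g^{(k)\top}).$$
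The first term has mean $\Psi_g$, because $U_g,\Xi_j,\Xi_k$ are independent. If $\gamma\le n$, (G2) bounds its mean squared spectral error by $C\gamma/n$. By (G1) and Cauchy–Schwarz, the second term has mean squared norm at most $C(\gamma+K)^2/n^2$. This is at most $C\gamma/n$, since $K^2\le Mn$. Clipping handles $\gamma>n$, so in all cases
$$E\|\hat\Psi_g-\Psi_g\|^2\le Cx.\tag{A.4}$$

Put $J=\Sigma_x^{-1}+\Lambda^\top\Omega\Lambda$, and let $\hat J$ be its estimated version. By (A.3), both have eigenvalues of order $p$, and $\hat\Lambda/\sqrt p$ is spread. Moreover,
$$\hat\Phi^\top L=\hat J^{-1/2}\hat\Lambda^\top\hat\Omega\Lambda H_1,\qquad\|(\hat\Lambda-\Lambda)^\top\hat\Omega\Lambda\|\le Cp/\sqrt n.$$
These facts prove (2.6).

Since $\Lambda\Sigma_x\Lambda^\top=LL^\top$, we have $\Omega\Lambda J^{-1/2}=\Phi O$ for an orthogonal $O$. Also $\|\hat J^{-1/2}-J^{-1/2}\|_F\le Cp^{-3/2}\|\hat J-J\|_F$. It follows that
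$$\|\hat\Phi-\Phi O\|_F^2\le\frac Cp\Big\{\|\hat\Lambda-\Lambda\|_F^2+\sum_g\|\hat\Psi_g-\Psi_g\|^2\|\Lambda_g\|_F^2\Big\}+\frac C{p^2}\|\hat\Sigma_x^{-1}-\Sigma_x^{-1}\|_F^2.$$
By (A.2)–(A.4), the expectation is at most $CKx$. □

**Lemma A.3.** *Let $\hat\Phi$ be fixed and satisfy (2.6), and put $\epsilon=\min_O\|\hat\Phi-\Phi O\|_F$. Applied to $N\asymp n$ columns, Step 2 gives a law within $C(\epsilon\sqrt{N\omega}+K/\sqrt p)$ of $\mathbb O_N$.*

**Proof.** Replace $\Phi$ by the minimizing $\Phi O$, and put $\delta=\hat\Phi-\Phi$. A column $y$ and its simulated factor $\tilde f=\hat\Phi^\top y+\xi$ are jointly Gaussian. By (2.4), $\Gamma=\operatorname{cov}(y\mid\tilde f)$ satisfies
$$\Gamma^{-1}=\Sigma^{-1}+\hat\Phi\hat\Phi^\top=\Omega+E,\qquad E=\hat\Phi\delta^\top+\delta\Phi^\top.$$
In particular, $\Gamma\succeq cI$. Also $\Gamma\preceq CI$, because the prediction error
$$y-L(\hat\Phi^\top L)^{-1}\tilde f=u-L(\hat\Phi^\top L)^{-1}(\hat\Phi^\top u+\xi)$$
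has bounded covariance. The matrix $\Psi E$ is spread and has Frobenius norm at most $C\epsilon$. Thus
$$\Gamma-\Psi=-\Psi E\Psi+(\Psi E)\Gamma(\Psi E)^\top$$
is $\epsilon$-small.

After standardizing $\tilde f$, the pair $(y,\tilde f)$ follows a factor model with error covariance $\Gamma$ and loadings $\beta$, where $\beta\beta^\top=\Sigma-\Gamma$. As in (2.5), separation gives $S=\beta T+\Gamma^{1/2}\xi$ and an independent $V$ with $N(0,\Gamma)$ columns. Lemma A.1 gives the required bound for the rotated $V$.

It remains to treat $S$. Lemma 5.4 of [22] states that
$$\min_O\|\beta O-L\|_F^2\le\frac{\|\beta\beta^\top-LL^\top\|_F^2}{2(\sqrt2-1)\sigma_K^2(L)}.$$
The law of $T$ is left invariant, so we may assume that $D=\beta-L$ satisfies $\|D\|_F\le C\epsilon/\sqrt p$. Note that $\epsilon^2\le CK$, so $\|D\|\le C$.

Replacing $\beta T$ by $LT$ costs a divergence of at most $CE\|DT\|_F^2\le CN\epsilon^2/p$. By Lemma A.2, at a further total variation cost $CK/\sqrt p$, it suffices to compare the noises after projection by $P^\perp$. Their covariances differ by
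$$P^\perp(\Gamma-\Psi)P^\perp=-P^\perp DD^\top P^\perp.$$
By (G3), this costs at most $C\sqrt K\|D\|_F$ in total variation. Since $1/p\le\omega$ and $K\le N$, all terms obey the stated bound. □

**Lemma A.4.** *If the input of Step 4 has law $\mathbb O_{N_1}\otimes\mathbb O_{N_2}$, then its output is within $C\varrho$ of $\mathbb O_N$.*

**Proof.** *The law of $(S,V_0)$.* This law is unchanged if $(S_1,S_2)$ is first multiplied on the right by a Haar matrix. By Lemma A.2, at cost $CK/\sqrt p$ we may replace $(S_1,S_2)$ by $X=LT+Z$. Here $T$ has density proportional to $h_{N,2K}$, and $Z$ is independent of $T$ with $N(0,P^\perp\Psi P^\perp)$ columns. Write
$$S=LT_0+Z_1,\qquad V_0=LT_1+Z_2,\qquad PZ_1=PZ_2=0.$$
The constraint $S^\top V_0=0$ determines
$$T_1=-(T_0^\top L^\top L)^{-1}Z_1^\top Z_2.\tag{A.5}$$

The matrices $O$ allowed in Step 4 form one coset of $O(K)\times O(K)$. A transversal infinitesimal rotation has the form $(\dot S,\dot V_0)=(-V_0B^\top,SB)$, and it changes $S^\top V_0$ by $S^\top SB-BV_0^\top V_0$. This linear map of $B$ has determinant
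$$\mathcal J=\det(S^\top S\otimes I-I\otimes V_0^\top V_0).$$
The density of $X$ is right invariant. Hence, by the coarea formula, the law of $(S,V_0)$ is proportional to that density times $\mathcal J\,\delta_0(S^\top V_0)$, on the set $\sigma_K(S)>\sigma_1(V_0)$. Integrating the point mass $\delta_0$ over $T_1$ contributes $|\det(T_0^\top L^\top L)|^{-K}$.

Let $\mathbb G$ be the law under which $T_0,Z_1,Z_2$ are independent, $T_0$ has density proportional to $h_{N,K}$, and $Z_1,Z_2$ have $N(0,P^\perp\Psi P^\perp)$ columns. On the set above, the actual density of $(T_0,Z_1,Z_2)$ relative to $\mathbb G$ is proportional to
$$\frac{h_{N,2K}(T_0,T_1)}{h_{N,K}(T_0)}\cdot\frac{\mathcal J}{|\det T_0|^K}.$$
Put $\mathsf G=T_0^\top L^\top LT_0$, so that $S^\top S=\mathsf G+Z_1^\top Z_1$. Factor $\det(\mathsf G)^K$ out of $\mathcal J$. The powers of $|\det T_0|$ then cancel, leaving a constant times $e^\eta$, where
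$$\begin{aligned}\eta={}&\tfrac{N-2K}2\log\det(I+T_0^{-1}T_1T_1^\top T_0^{-\top})-\tfrac12\|T_1\|_F^2\\&+\log\det\{I+(\mathsf G^{-1}\otimes I)(Z_1^\top Z_1\otimes I-I\otimes V_0^\top V_0)\}.\end{aligned}$$

Let $\tau=\operatorname{tr}(P^\perp\Psi)$ and $\zeta=C\sqrt{p(K+\log p)}$. Consider the event that the singular values of $T_0$ lie in $[\sqrt N/4,2\sqrt N]$ and
$$\|(Z_1,Z_2)^\top(Z_1,Z_2)-\tau I\|\le\zeta.$$
By (G1) and (G2), it has $\mathbb G$-probability at least $1-C/p$.

The same is true under the actual law. Indeed, the displayed condition and the singular values of $T$ are invariant under $O$. Also $\|V_0\|=\sigma_{K+1}(X)\le\|Z\|\le C\sqrt p$, so $\|T_1\|\le C$. Thus the singular values of $T_0$ differ from those of $T$ by at most $C$.

On this event, (A.5) gives $\|T_1\|\le C\zeta/(p\sqrt n)$. Hence $\|T_1\|_F^2\le CK/p$, $\|LT_1\|\le C$ and $\sigma_K(S)>\sigma_1(V_0)$. The multiples of $\tau$ cancel in the last determinant, whose order is $K^2$. Therefore
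$$|\eta|\le C\Big(\frac Kp+\frac{K^2\zeta}{np}\Big)\le\frac{CK}{\sqrt p},$$
where we used $K^2\le Mn$ and $K+\log p\le Cn$. So we may replace the actual law by $\mathbb G$ at total variation cost $CK/\sqrt p$.

*The law of $V_3$.* Under $\mathbb G$, Lemma A.2 shows that $S$ has the required law up to $CK/\sqrt p$. By (A.5), we can write $V_0=\Pi Z'$, where
$$\Pi=I-L(S^\top L)^{-1}S^\top$$
and $Z'$ is independent of $S$ with $N(0,\Psi)$ columns.

Put $\tilde L=ST_0^{-1}=L+Z_1T_0^{-1}$. By (G1), outside probability $C\varrho$ the matrix $\tilde L/\sqrt p$ is spread and $\|\tilde L-L\|\le C\sqrt{p/n}$. Condition on such an $S$ and on $(V_1,V_2)$. The columns of $V_3$ are then i.i.d. centred Gaussian with covariance
$$\Gamma=\check\Pi\Pi\Psi\Pi^\top\check\Pi^\top+(I-\check\Pi)\check\Psi(I-\check\Pi)^\top.$$
For any $v$, the vector $v'=\check\Pi^\top v$ is orthogonal to the columns of $S$. Thus $\|\Pi^\top v'\|\ge\|v'\|$, and
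$$v^\top\Gamma v\ge M^{-1}(\|v'\|^2+\|v-v'\|^2)\ge\|v\|^2/(2M).$$

Write $I-\check\Pi=B_1B_2^\top$ with the spread matrices
$$B_1=\tilde L/\sqrt p,\qquad B_2=\sqrt p\,\check\Psi^{-1}\tilde L(\tilde L^\top\check\Psi^{-1}\tilde L)^{-1}.$$
In particular, left multiplication by $\check\Pi$ preserves spread matrices. Since $\check\Pi\tilde L=0$,
$$\check\Pi\Pi=\check\Pi+B,\qquad B=\check\Pi(\tilde L-L)(\tilde L^\top L)^{-1}\tilde L^\top.$$
Let $D=\check\Psi-\Psi$. Using $\check\Psi=\check\Pi\check\Psi\check\Pi^\top+(I-\check\Pi)\check\Psi(I-\check\Pi)^\top$, we obtain
$$\Gamma-\Psi=B_1(DB_2)^\top+(\check\Pi DB_2)B_1^\top+B\Psi\check\Pi^\top+\check\Pi\Psi B^\top+B\Psi B^\top.$$
Substituting the formula for $B$ shows that this matrix is $\epsilon$-small, with
$$\epsilon^2=K/n+p^{-1}\sum_g\|D_g\|^2\|\tilde L_g\|_F^2.$$
The matrix $D$ is independent of $S$, and $E\|D_g\|^2\le Cx$ by (G2). Hence $E[\epsilon^2\mid S]\le CKx$.

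By Lemma A.1, the rotated $V_3$ is, on average over $(S,V_1,V_2)$, within $C\sqrt{K^2\omega x}\le C\varrho$ of $N(0,\Psi)^{\otimes K}$. □

**Proof of Theorem 2.1.** By Lemmas 2.1 and A.3 and Jensen's inequality, the first conversion produces a law within
$$C\big(\varrho+\sqrt{nK\omega x}+K/\sqrt p\big)\le C\varrho$$
of the law of the first half together with an independent draw from $\mathbb O_{N_2}$.

Under the latter law, multiplying $(S_2,V_2)$ by a Haar matrix gives an exact sample of returns, independent of the first half. The same lemmas then apply to the second conversion. Markov kernels do not increase total variation, so the output of Step 3 is within $C\varrho$ of $\mathbb O_{N_1}\otimes\mathbb O_{N_2}$. Lemma A.4 completes the proof. □

**Proof of Theorems 2.2 and 2.3.** Theorem 2.3(i) follows by applying the given rule to the simulated experiment. The lower bounds in Theorem 2.2 follow from Theorem 2.3(ii), since a kernel with error $\delta$ turns $\hat w_0$ into a rule whose success probability is smaller by at most $\delta$. We prove Theorem 2.3(ii).

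*A submodel.* Put
$$s=\max\{2,\lfloor\min(\gamma/M,\ p/(8K))\rfloor\},\qquad r=\lfloor p/(4sK)\rfloor\ge2,\qquad d=\min(s-1,n).$$
Choose $Kr$ disjoint cells of $s$ assets. If $s>2$, choose each cell inside a sector, which is possible because the sectors are balanced. Divide the cells into $K$ groups of $r$.

For a cell $a$, let $e_a$ be its normalized indicator. Let $E_a$ have $d_a\le d$ orthonormal columns, supported on the cell and orthogonal to $e_a$. The total $q=\sum_ad_a$ may be any integer between $1$ and $Krd$. Put $\rho=\sqrt q/r$. The largest possible value of $\rho^2$ is
$$Kd/r\ge c\min(\varrho^2,p,n).\tag{A.6}$$

Let $\ell_k=r^{-1/2}\sum_{a\text{ in group }k}e_a$, $\ell=(\ell_1,\dots,\ell_K)$ and $\lambda=Krs\in[p/8,p/4]$. Take $L=\sqrt\lambda\,\ell$, let $\mu$ be the indicator of the union of the cells, and set
$$\Omega_\theta=I-\sum_a(E_a\theta_ae_a^\top+e_a\theta_a^\top E_a^\top),\qquad\theta\in\mathcal K=\{\max_a\|\theta_a\|\le1/2\}\subset\mathbb R^q.$$
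For $s=2$ this matrix is diagonal. Thus all these parameters belong to $\Theta$. We have $\det\Omega_\theta=\prod_a(1-\|\theta_a\|^2)$ and $\ell^\top\Omega_\theta\ell=I$, so
$$\Sigma^{-1}=\Omega_\theta-\frac\lambda{1+\lambda}\Omega_\theta\ell\ell^\top\Omega_\theta,\qquad\det\Sigma^{-1}=\frac{\det\Omega_\theta}{(1+\lambda)^K}.\tag{A.7}$$

It follows that $\mathcal A=\mathcal B=\lambda/(1+\lambda)$, and (2.2) applies. It gives
$$w=\frac{\sigma_0}{\sqrt{\lambda(1+\lambda)}}\Big(\mu-\sqrt s\sum_aE_a\theta_a\Big).$$
This is an affine map of $\theta$ that multiplies all distances by the same constant. Projecting a portfolio onto its range can only reduce the error. It therefore suffices to study the success event $\nu\|\hat\theta-\theta\|^2\le t$, for constants $\nu,t$ chosen below.

*The prior.* Let $\nu=C_1n$, with $C_1$ a large absolute constant. Give $\theta$ the density on $\mathcal K$ proportional to
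$$\prod_a(1-\|\theta_a\|^2)^{-n/2}e^{-\nu\|\theta_a\|^2/2}.$$
The function $(1-u)^{-n/2}e^{-nu}$ decreases on $[0,1/4]$. Hence $\|\theta_a\|^2$ is stochastically smaller than $\chi^2_{d_a}/(\nu-2n)$. In particular,
$$E\|\theta\|^2\le Cq/n,\qquad P(\theta\notin\mathcal K/2)\le pe^{-n}.\tag{A.8}$$

*The observed-factor experiment.* Subtract the known $\mu$, and rotate time so that the observed subspace spans the first $K+1$ coordinates. The other $n-K-1$ columns are then i.i.d. $N(0,\Psi)$. Replace each of the first $K+1$ columns $y$ by $P^\perp y+P\xi$, with $\xi$ standard Gaussian. These columns are i.i.d. centred Gaussian, independent of the others, with covariance $\Gamma=P^\perp\Psi P^\perp+P$.

With $D=\Psi-I$,
$$\Gamma-\Psi=-\ell(D\ell)^\top-(P^\perp D\ell)\ell^\top.$$
Apply Lemma A.1 to the partition into cells and remaining singletons, with $\omega=1/r$ and $\epsilon^2=\|\theta\|^2/r$. By (A.8), we can thus simulate a matrix $U$ of $n$ i.i.d. $N(0,\Psi)$ columns, with total variation error at most $C\rho\sqrt{K/n}$ on average over the prior.

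*The posteriors.* The prior cancels the determinant in the likelihood. Given an exact $U$, the posterior is therefore a Gaussian law of precision $\nu I$, conditioned on $\mathcal K$.

By (A.7), given the returns alone, the posterior density on $\mathcal K$ is the exponential of a quadratic with precision $\nu I-H$, where
$$H=\frac\lambda{(1+\lambda)r}\operatorname{diag}(A_1A_1^\top,\dots,A_KA_K^\top).$$
Here $A_k$ stacks the matrices $E_a^\top(y_1-\mu,\dots,y_n-\mu)$ over group $k$. It has at most $rn$ rows. Given $\theta$, its columns are i.i.d. Gaussian, with covariance eigenvalues in $[2/3,2]$, and the $A_k$ are independent. By (G1) and the chi-square tail bound, outside probability $Cpe^{-cn}$ the eigenvalues $h_j$ of $H/\nu$ satisfy
$$0\le h_j\le1/2,\qquad\sum_jh_j\ge cq/r.\tag{A.9}$$

The conditioning on $\mathcal K$ is negligible in both experiments. To see this, let $\mathsf g$ be the unconditioned Gaussian law, whose precision is at least $\nu I/2$. By (A.8) and Markov's inequality, $\mathsf g(\mathcal K)\le2\mathsf g(\mathcal K/2)$ outside probability $2pe^{-n}$.

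Let $\mathsf N$ be the standard normal distribution function, and write $\mathsf g(\mathcal K/2)=\mathsf N(u)$. The set $\mathcal K$ contains the Euclidean $1/4$-neighbourhood of $\mathcal K/2$. The Gaussian isoperimetric inequality [8] gives
$$\mathsf N(u+\sqrt{\nu/32})\le\mathsf g(\mathcal K)\le2\mathsf N(u).$$
The ratio $\mathsf N(u+2)/\mathsf N(u)$ decreases in $u$ and exceeds $2$ at $u=-1$. Hence $u\ge-1$, and $\mathsf g(\mathcal K)\ge1-e^{-cn}$.

*Comparison.* Let $\xi\sim N(0,I_q)$. In the observed-factor experiment, estimate $\theta$ by the centre of $\mathsf g$ computed from the simulated $U$. The success probability is at least
$$P(\|\xi\|^2\le t)-C\rho\sqrt{K/n}-Cpe^{-cn}.\tag{A.10}$$

By Anderson's inequality [1], a Gaussian law gives the largest mass to a ball of given radius when the ball is centred at the mean. Also $(1-h_j)^{-1}\ge1+h_j$. Hence every rule based on the returns succeeds with probability at most
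$$\sup P\Big(\|\xi\|^2+\sum_jh_j\xi_j^2\le t\Big)+Cpe^{-cn},\tag{A.11}$$
where the supremum is over vectors $(h_j)$ satisfying (A.9).

First take $q=\min(Krd,r^2)$ and $t=q$. By (A.6), $c\min(1,\varrho)\le\rho\le1$. The ratio $\bar h=\sum_jh_j\xi_j^2/\|\xi\|^2$ is independent of $\|\xi\|$. It satisfies $E\bar h\ge c/r$ and $E\bar h^2\le3(E\bar h)^2$. By the Paley–Zygmund inequality, $\bar h\ge c/r$ with probability at least $1/12$.

The $\chi_q^2$ density is at least $c/\sqrt q$ on $[q-\sqrt q/2,\,q]$. The difference between the leading terms of (A.10) and (A.11) is therefore at least
$$\tfrac1{12}P\big(q/(1+c/r)<\chi_q^2\le q\big)\ge c\rho.$$
Since $\rho\ge1/p$, Assumption A with $C_0$ large makes the error terms at most half of this bound. This proves the stated inequality.

Finally, suppose that $\varrho\to\infty$. Then $p,n\to\infty$ and $K/n\to0$. By (A.6), we can choose $q$ so that $\rho\to\infty$ and $\rho^2K/n\to0$. Take $t=q+\sqrt{\rho q}$. Chebyshev's inequality shows that (A.10) tends to one. The random variable in (A.11) has mean at least $q+c\rho\sqrt q$ and variance at most $5q$, so (A.11) tends to zero. □
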